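# A short proof of the error bounds for convex approximations of a class of mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Vlerk bounded the errors of two convex approximations of mixed-integer recourse functions with one recourse constraint and a semi-periodic value function, for densities of bounded variation. We derive such bounds from one covariance identity on a unit interval. The proof is self-contained and gives the uniform constant 1/8, known from simple integer recourse, in place of 1/4. One pointwise bound in the original statement is false. We prove a corrected form and determine the points at which the original form holds for all models.

**Key words:** mixed-integer recourse, convex approximation, total variation

**Mathematics Subject Classification:** 90C15, 90C11

## 1. Introduction

Consider the two-stage problem

$$\min_{x\in X}\; cx+Q(Tx), \tag{1}$$

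where $T$ is a row vector, $\omega$ is a random variable, and

$$Q(x):=\mathbb E[v(\omega-x)],\qquad x\in\mathbb R,$$

$$v(s):=\min\{qy+\bar qz:\ wy+\bar wz\ge s,\ (y,z)\in C,\ y\in\mathbb R_+^{m-m'},\ z\in\mathbb Z_+^{m'}\},\qquad s\in\mathbb R.$$

Because of the integer variables, $Q$ is usually non-convex. For semi-periodic $v$, Van der Vlerk [7] constructs convex approximations $Q_\alpha$ and $Q^\alpha$. His main result [7, Theorem 3.1] is stated for period 1 and $v(1)=1$. It involves the distance $d(x)$ from $x$ to $\alpha+\mathbb Z$, and a random variable $\delta=\omega-\upsilon$ defined in Section 2. Write $|\Delta|f$ for the total variation of $f$. Whenever the probability density function (pdf) concerned exists and has bounded variation, the theorem asserts that

$$|Q(x)-Q_\alpha(x)|\le d(x)\frac{|\Delta|f_\delta}{2}\le\frac{|\Delta|f_\delta}{4}, \tag{2}$$

$$|Q(x)-Q^\alpha(x)|\le d(x)\frac{|\Delta|f_\omega}{2}\le\frac{|\Delta|f_\omega}{4}, \tag{3}$$

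and that $|\Delta|f_\delta\le|\Delta|f_\omega$, strictly "in most cases".

The first inequality of (3) is false as printed (Example 3.1): the factor $d$ has to be averaged over the points $x+\upsilon$. We prove this corrected inequality and all the other inequalities, with smaller error bounds. We also give a precise meaning to "most cases".

The proof in [7] takes its key estimate from Klein Haneveld, Stougie and Van der Vlerk [2]. Romeijnders, Van der Vlerk and Klein Haneveld [5, 6] later obtained the constant $1/8$ for integer recourse, by a worst-case analysis of expectations of periodic functions. Kryeziu [3, Appendix D] bounds such expectations by means of a periodic primitive, a cut-off and integration by parts.

The closest argument that we know is that of Dümbgen and Leuenberger [1, Theorem 1 and Corollary 2], on the fractional part of a random variable. They wrap the pdf around a circle, bound the oscillation of the wrapped pdf, and integrate this bound. This gives the same quadratic factor as ours, and their argument can be adapted to the one-sided series for the integer expected surplus function.

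Like [1], we use the classical fact that a pdf rises as much as it falls. Our estimate, however, rests on monotonicity instead of periodicity, through Korkine's identity, which is familiar from Chebyshev's integral inequality [4]. It needs no series formula, wrapped density, worst-case density, differentiation or integration by parts. No result of these papers is assumed.

Section 2 recalls the representation of $v$. Section 3 proves the error bounds and compares them with (2) and (3). Section 4 applies them to problem (1), and Section 5 concludes.

## 2. The second-stage value function

Throughout, $\mathbb E[\omega^+]<\infty$, so that $Q$ is finite. As in [7], $v$ is finite, non-decreasing and left-continuous. It is also semi-periodic, and scaled so that

$$v(s)=0\quad(s\le0),\qquad v(s+1)=v(s)+1\quad(s\ge0).$$

Hence there is a random variable $\upsilon$ with values in $[0,1)$ such that $\Pr\{\upsilon<s\}=v(s)$ for $0\le s\le1$. We take $\upsilon$ independent of $\omega$ and of its approximations below. The following representation is due to [7].

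**Lemma 2.1** *For all $s\in\mathbb R$, $v(s)=\mathbb E\lceil s-\upsilon\rceil^+$.*

PROOF. Both sides vanish for $s\le0$. For $0<s\le1$, the variable $\lceil s-\upsilon\rceil^+$ is the indicator of $\{\upsilon<s\}$. Both sides grow by 1 when $s\ge0$ is replaced by $s+1$. □

With $\delta:=\omega-\upsilon$, it follows that

$$Q(x)=\mathbb E\lceil\delta-x\rceil^+=\mathbb E\lceil\omega-(x+\upsilon)\rceil^+. \tag{4}$$

## 3. The recourse function

### 3.1 Convex approximations

Fix $\alpha\in[0,1)$. We call the intervals $[\alpha+k,\alpha+k+1)$, $k\in\mathbb Z$, *cells*.

**Definition 3.1** Let $\varphi$ have pdf $f$. Its *$\alpha$-approximation* $\varphi_\alpha$ is the random variable whose pdf equals the constant $\int_I f$ on each cell $I$.

Note that $\mathbb E[\varphi_\alpha^+]\le\mathbb E[\varphi^+]+1$. The two approximations of [7] arise from the two expressions in (4):

$$Q_\alpha(x):=\mathbb E\lceil\delta_\alpha-x\rceil^+,\qquad Q^\alpha(x):=\mathbb E\lceil\omega_\alpha-(x+\upsilon)\rceil^+. \tag{5}$$

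Their convexity is shown in [7] and is not used here.

Let $\theta(x)\in[0,1)$ be the fractional part of $x-\alpha$, and put $\rho(x):=\theta(x)(1-\theta(x))$. Since $d=\min\{\theta,1-\theta\}$, we have

$$\rho(x)\le d(x),\qquad \rho(x)\le 1/4.$$

### 3.2 Error bounds

**Lemma 3.1** *Let $\varphi$ have a pdf $f$ of bounded variation. Let $g:\mathbb R\to\mathbb R_+$ be non-decreasing, with $\mathbb E g(\varphi)$ and $\mathbb E g(\varphi_\alpha)$ finite. If*

$$\iint_{s,t\in I,\ s<t}\big(g(t)-g(s)\big)\,ds\,dt\le\kappa\qquad\text{for every cell }I,$$

*then $|\mathbb E g(\varphi)-\mathbb E g(\varphi_\alpha)|\le\kappa\,|\Delta|f/2$.*

PROOF. A cell $I$ has length 1. Expanding the product below and using its symmetry in $s$ and $t$ gives Korkine's identity

$$\int_I gf-\int_I g\int_I f=\iint_{s,t\in I,\ s<t}\big(g(t)-g(s)\big)\big(f(t)-f(s)\big)\,ds\,dt. \tag{6}$$

The left-hand sides sum over all cells to $\mathbb E g(\varphi)-\mathbb E g(\varphi_\alpha)$. On the right, the first factor is non-negative. So (6) lies between $-\kappa r_I^-$ and $\kappa r_I^+$, where

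$$r_I^\pm:=\sup\{(f(t)-f(s))^\pm:\ s,t\in I,\ s<t\}$$

are the largest rise and the largest fall of $f$ in $I$.

It remains to check that $\sum_I r_I^\pm\le|\Delta|f/2$. Choose a pair $s<t$ in each of finitely many cells. Add a first and a last point at which $f<\varepsilon$; these exist because $f$ is integrable. The resulting points $u_0<\dots<u_N$ satisfy

$$\sum_i\big(f(u_i)-f(u_{i-1})\big)^\pm=\frac12\sum_i|f(u_i)-f(u_{i-1})|\pm\frac{f(u_N)-f(u_0)}2\le\frac{|\Delta|f+\varepsilon}2 .$$

Let $\varepsilon\downarrow0$ and take the supremum over all choices. □

**Theorem 3.1** *Under the assumptions of Section 2, the following hold for all $\alpha\in[0,1)$ and $x\in\mathbb R$.*

*(i) If $\delta$ has a pdf $f_\delta$ of bounded variation, then*

$$|Q(x)-Q_\alpha(x)|\le\rho(x)\frac{|\Delta|f_\delta}{2}\le\frac{|\Delta|f_\delta}{8}.$$

*(ii) If $\omega$ has a pdf $f_\omega$ of bounded variation, then*

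$$|Q(x)-Q^\alpha(x)|\le\mathbb E[\rho(x+\upsilon)]\frac{|\Delta|f_\omega}{2}\le\frac{|\Delta|f_\omega}{8}.$$

*(iii) In case (ii), $\delta$ has the pdf $f_\delta(t)=\mathbb E f_\omega(t+\upsilon)$, and $|\Delta|f_\delta\le|\Delta|f_\omega$. So the uniform bound for $Q_\alpha$ is at most that for $Q^\alpha$.*

PROOF. Take $g(t)=\lceil t-x\rceil^+$. On a cell $[b,b+1)$, this function either vanishes or has a single unit step, at $b+\theta(x)$. In the second case $g(t)-g(s)$ is the indicator of the rectangle $b\le s\le b+\theta(x)<t<b+1$, whose area is $\rho(x)$. Thus Lemma 3.1 applies with $\kappa=\rho(x)$:

$$|e_\varphi(x)|\le\rho(x)\frac{|\Delta|f}{2},\qquad\text{where }\ e_\varphi(x):=\mathbb E\lceil\varphi-x\rceil^+-\mathbb E\lceil\varphi_\alpha-x\rceil^+. \tag{7}$$

By (4) and (5),

$$Q(x)-Q_\alpha(x)=e_\delta(x),\qquad Q(x)-Q^\alpha(x)=\mathbb E[e_\omega(x+\upsilon)]. \tag{8}$$

This proves (i) and (ii).

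In (iii), the formula for $f_\delta$ follows from independence. As in [7], for any $u_0<\dots<u_N$,

$$\sum_i|f_\delta(u_i)-f_\delta(u_{i-1})|\le\mathbb E\sum_i|f_\omega(u_i+\upsilon)-f_\omega(u_{i-1}+\upsilon)|\le|\Delta|f_\omega .\qquad\square$$

The proof of the error bounds is now complete. The rest of the paper concerns their interpretation.

**Remark 3.1** The factor $\rho(x)/2$ in (7) cannot be lowered. Let $x=b+\theta$ be interior to the cell $[b,b+1)$, and let $\varphi$ be uniform on $[x,b+1]$. Then $|\Delta|f=2/(1-\theta)$ and $e_\varphi(x)=1-(1-\theta)=\theta$, so that equality holds.

**Remark 3.2** For a general period $p$, apply the theorem to $v(ps)/v(p)$ and $\omega/p$. The uniform bounds are then multiplied by $p\,v(p)$, as in [7].

### 3.3 Comparison with the original statement

Since $\rho\le d$, part (i) implies (2). Part (ii) implies the uniform bound in (3), and also the pointwise bound with $\mathbb E[d(x+\upsilon)]$ in place of $d(x)$. It further implies (3) exactly as printed whenever $d(x)\ge1/4$. At every other point, (3) fails for some model.

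**Example 3.1** Let $v(s)=\min\{2y+z:\ y+z\ge s,\ y\in\mathbb R_+,\ z\in\mathbb Z_+\}$, so that $v(s)=\min\{2s,1\}$ on $[0,1]$. Take $\alpha=0$ and $\omega$ uniform on $[1/2,1]$. Then $\omega_0$ is uniform on $[0,1]$, and

$$Q(0)=1,\qquad Q^0(0)=\int_0^1v(s)\,ds=\frac34 .$$

As $d(0)=0$, this contradicts (3).

More generally, let $\alpha$ be arbitrary and $d(x)<1/4$. Choose $\beta\in(0,1)$ such that $x+\beta$ is the midpoint of a cell. For $0<\varepsilon<1$ put

$$v(s)=\min\{\varepsilon z_1+z_2:\ \beta z_1+z_2\ge s,\ z_1\in\{0,1\},\ z_2\in\mathbb Z_+\}.$$

Then $\upsilon=0$ with probability $\varepsilon$, and $\upsilon=\beta$ otherwise. Let $\omega$ be uniform on $[x+\beta,x+\beta+1/2]$, so that $|\Delta|f_\omega=4$. Remark 3.1 gives $e_\omega(x+\beta)=1/2$, and (7) gives $e_\omega(x)\ge-1/2$. By (8), $Q(x)-Q^\alpha(x)\ge1/2-\varepsilon$. For small $\varepsilon$ this exceeds the bound $2d(x)$ claimed in (3). ◁

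We turn to strictness in (iii). If $\upsilon$ is constant, as in simple integer recourse, then equality always holds. Otherwise strict inequality is generic. Let $\mathcal F$ be the set of right-continuous pdfs $f$ of bounded variation with $\int t^+f(t)\,dt<\infty$, and give it the metric $|\Delta|(f-\tilde f)$.

**Proposition 3.1** *If $\upsilon$ is not almost surely constant, then $|\Delta|f_\delta<|\Delta|f_\omega$ for all $f_\omega$ in an open dense subset of $\mathcal F$.*

PROOF. Put $Kf(t):=\mathbb E f(t+\upsilon)$ and $D(f):=|\Delta|f-|\Delta|Kf$. The computation for (iii) shows that the linear map $K$ does not increase total variation. Hence $D$ is continuous, and $\{D>0\}$ is open.

Let $\tau(t)=(1-|t|)^+$. The function $K\tau$ is non-decreasing for $t\le-1$ and non-increasing for $t\ge0$. In between, it equals the concave function $1-\mathbb E|t+\upsilon|$. So it is unimodal, with a mode $t_0\in[-1,0]$, and

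$$D(\tau)=2-2K\tau(t_0)=2\,\mathbb E|t_0+\upsilon|>0.$$

Given $f\in\mathcal F$ and $0<\varepsilon<1$, put $f_n:=(1-\varepsilon)f+\varepsilon\tau(\cdot-n)\in\mathcal F$. The variation $\eta_n$ of $f$ on $[n-1,n+1]$ tends to 0, and

$$|\Delta|f_n\ge(1-\varepsilon)|\Delta|f+\varepsilon|\Delta|\tau-2\eta_n,\qquad |\Delta|Kf_n\le(1-\varepsilon)|\Delta|f+\varepsilon|\Delta|K\tau .$$

Thus $D(f_n)\ge\varepsilon D(\tau)-2\eta_n>0$ for large $n$. Since $|\Delta|(f_n-f)\le\varepsilon(|\Delta|f+2)$, the set $\{D>0\}$ is dense. □

## 4. Approximate solution of the recourse model

For large total variation, the bounds can be improved to those found for integer recourse in [5]. They too follow from (6). Define the increasing function

$$h(V):=\begin{cases}V/8,&0<V\le4,\\ 1-2/V,&V\ge4.\end{cases}$$

**Corollary 4.1** *In case (i) of Theorem 3.1, $|Q-Q_\alpha|\le h(|\Delta|f_\delta)$ on $\mathbb R$. In case (ii), $|Q-Q^\alpha|\le h(|\Delta|f_\omega)$ on $\mathbb R$.*

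PROOF. Write $\theta=\theta(x)$ and $V=|\Delta|f$. By (6), $e_\varphi(x)$ is a sum of integrals of $f(t)-f(s)$ over rectangles with sides $\theta$ and $1-\theta$, at most one per cell. Dropping $-f(s)$ gives $e_\varphi(x)\le\theta$, and dropping $f(t)$ gives $e_\varphi(x)\ge-(1-\theta)$. Together with (7) and the symmetry between $\theta$ and $1-\theta$, this yields

$$|e_\varphi(x)|\le\max_{0\le u\le1}\min\{u,\ u(1-u)V/2\}=h(V).$$

The maximum is attained at $u=\max\{1/2,\,1-2/V\}$. Now apply (8). □

Consequently, if (1) has a finite optimal value, then replacing $Q$ by $Q_\alpha$ or $Q^\alpha$ changes this value by at most the corresponding bound. An optimal solution of the approximating problem is optimal for (1) up to twice that bound.

## 5. Summary and concluding remarks

For semi-periodic value functions and pdfs of bounded variation, both error bounds come from applying identity (6) to a function with at most one unit step per cell. The pointwise factor $\rho(x)$ is the area of a rectangle. The factor $1/2$ appears because only the rises of the pdf, or only its falls, contribute to an error of a given sign.

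Semi-periodicity is used only to represent $v$ by $\upsilon$. Lemma 3.1 itself holds for any non-negative, non-decreasing integrand with finite expectations. It therefore bounds the effect of an $\alpha$-approximation for other one-dimensional value functions too, although the resulting approximation need not be convex.
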